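# Nonergodic stationary states of minority games with arbitrary strategy numbers, at small and moderate learning rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shayeghi and Coolen solved the strategy frequency problem of minority games (MG) with $S$ strategies per agent in the ergodic regime $\alpha>\alpha_c(S)$. We extend the solution, with proofs, to the nonergodic regime of fake history MGs with $N\to\infty$ agents. For batch and on-line games with additive, multiplicative or no decision noise, and without initial ties, two closed equations give the joint law of initial valuations and strategy frequencies. The mean square error is at most of the order of the learning rate, so without noise the equations are exact in the limit of strongly biased initial conditions. For the on-line game with logit choice we remove the error. Three closed equations then give the frequencies and the volatility exactly, for every $S$, every $\alpha<\alpha_c(S)$, and every learning rate below an explicit threshold that does not depend on $N$.

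## 1. Introduction

In a minority game [1], $N$ agents repeatedly buy or sell in response to one of $p$ pieces of public information, each choosing among $S$ private strategies. When $\alpha=p/N$ exceeds a critical value $\alpha_c(S)$, the market is predictable and forgets how it was started. Below that value it is unpredictable, and its stationary state depends on the initial strategy valuations and on the learning rate.

The first, ergodic, regime is well understood. Its stationary states minimize the predictability [2], and for $S=2$ they were calculated with generating functionals for both batch [3] and on-line [4] dynamics. For $S>2$ one needs the statistics of the frequencies with which agents use their strategies. These were found by Shayeghi and Coolen [5], and by another route in [6]. The dynamical calculations assume a finite susceptibility $\chi$, and so end at $\alpha_c$.

Much less is known below $\alpha_c$. For $S=2$ there is an analysis of the limit $\alpha\to0$, and a heuristic continuation in which one imposes $\chi^{-1}=0$ [3, 7]. In [5] this continuation is set aside as ad hoc, and the nonergodic regime is listed as unsolved even for $S=2$.

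The closest work to ours is that of Marsili and Challet [8] on the on-line game. They traced the memory of initial conditions to conserved components of the valuations, and for $S=2$ treated it analytically at vanishing learning rate. For $S=2$ they also obtained a Gibbs distribution with a self-consistent temperature, using a diffusion limit and an unproved approximation of the noise. They evaluated it by Monte Carlo sampling and to first order in the learning rate. The Gibbs measure in section 7 is essentially theirs.

We prove two results for games with fake (random) histories.

- Theorem 1 extends the equations of [5] to all $\alpha$ by means of one new order parameter. It covers batch and on-line dynamics and all the decision rules of [5], provided there are no initial ties. Below $\alpha_c$ it carries an explicit error, proportional to the learning rate.
- Theorem 2 solves the nonergodic regime exactly for on-line dynamics with logit choice, at learning rates below an explicit threshold of order one.

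Neither assumes stationarity, self-averaging or replica symmetry.

After the definitions we state both theorems. We then reduce the dynamics to a convex problem, solve that problem, and apply the result to games without noise. The on-line game at finite learning rate comes last, with its static calculations placed in the appendices.

## 2. Definitions

We fix $S\ge2$ and let $N\to\infty$ with $p/N\to\alpha\in(0,\infty)$. The strategy entries $R^{ia}_\mu$ are independent uniform signs. Let $X$ be the $p\times NS$ matrix with entries $R^{ia}_\mu/\sqrt N$, and $X_i$ the block of agent $i$. The unit vector $s_i(t)\in\mathbb R^S$ marks the active strategy of agent $i$, so $Xs(t)$ lists the total bids for all $p$ values of the information. The valuations obey
$$v(t)=w-X^{\rm T}y(t),\qquad y(t+1)=y(t)+\eta M(t)Xs(t),\qquad y(0)=0,\tag{1}$$
with learning rate $\eta>0$. In the batch game of [5], $M(t)$ is the identity and we put $\theta=1$. In the on-line game, $M(t)$ projects onto one coordinate $\mu(t)$, drawn uniformly and independently, and we put $\theta=1/p$.

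Let $W$ denote the quadratic Wasserstein distance. The initial valuations $w_i\in\mathbb R^S$ are nonrandom, and their empirical law converges in $W$ to a law $P_0$ with finite variance. Independent draws from $P_0$ have this property almost surely.

Agents decide independently. With probability $\lambda\in(0,1]$ an agent plays the first maximizer of $v_a+Tz_a$, where $T\ge0$ and $z$ is a fresh copy of an integrable random vector. Otherwise it chooses uniformly. Its vector $\pi(v)$ of choice probabilities is a subgradient of the convex function
$$h(v)=\lambda\,\mathbb E_z\max_a(v_a+Tz_a)+\frac{1-\lambda}{S}\sum_av_a .\tag{2}$$

Let $\Delta=\{f:\sum_af_a=1,\ f_a\ge(1-\lambda)/S\}$. The function $h$ differs from the support function of $\Delta$ by a bounded amount. Its Legendre transform $\Omega$ is therefore finite exactly on the polytope $\Delta$, and is continuous there. Thus (compare [9])
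$$h(v)=\max_{f\in\Delta}\,\{v\cdot f-\Omega(f)\},\tag{3}$$
and $\pi(v)$ is a maximizer.

We assume **no initial ties**: $h$ is differentiable at $P_0$-almost every point. For $T=0$ this means that $w$ almost surely has a unique largest component. It holds for every $P_0$ if the noise is *smooth*, meaning that $\nabla h$ has a finite Lipschitz constant $L$. An example is *logit choice*, $h(v)=T\log\sum_ae^{v_a/T}$ with $T>0$. This arises from Gumbel noise with $\lambda=1$, and has $L=1/(2T)$.

Brackets $\langle\cdots\rangle$ denote averages over the process at fixed strategies. The frequencies, the volatility and the predictability are
$$f(t)=\frac1t\sum_{k<t}s(k),\qquad \sigma^2(t)=\frac1{pt}\sum_{k<t}\langle|Xs(k)|^2\rangle,\qquad H(t)=\frac1p\langle|Xf(t)|^2\rangle .\tag{4}$$
For $f=(f_1,\dots,f_N)$, let $\nu_f$ be the empirical law of the pairs $(w_i,f_i)$. We write "whp" for "with probability tending to one over the strategies". Constants $C$ do not depend on $N$ or $t$.

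## 3. The static theory for arbitrary $S$ and $\alpha$

The effective agent carries a vector $w\sim P_0$ and an independent standard Gaussian vector $x\in\mathbb R^S$. We write $\mathbb E$ for their average and $\|g\|^2=\mathbb E|g|^2$. With $\mathcal K$ the set of $\Delta$-valued functions of $(w,x)$, define
$$\sqrt{\alpha_c}=\sup_{g\in\mathcal K}\frac{\mathbb E\,x\cdot g}{\|g\|}.\tag{5}$$
Averaging $g$ over $w$ shows that $\alpha_c$ depends only on $S$ and $\lambda$. For $b\ge0$ and $c>0$ put $u=\sqrt{\alpha/c}$ and
$$f^*(w,x)=\mathop{\rm argmax}_{f\in\Delta}\Big\{x\cdot f-\frac u2|f|^2+b\big(w\cdot f-\Omega(f)\big)\Big\}.\tag{6}$$
This is a Lipschitz function of $(w,x)$. The order parameter equations are
$$c=\|f^*\|^2,\qquad d:=\sqrt{\alpha c}-\mathbb E\,x\cdot f^*\ge0,\qquad bd=0 .\tag{7}$$

**Theorem 1.** *Assume no initial ties. Then (7) has exactly one solution $(b,c)$, and $b>0$ if and only if $\alpha<\alpha_c$. Let $\nu$ be the law of $(w,f^*)$. For every $\eta>0$ and $\varepsilon>0$ there is a $\tau$, independent of $N$, such that whp, for batch and on-line dynamics and all $t\ge\tau/\theta$,*
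$$\langle W^2(\nu_{f(t)},\nu)\rangle\le S\sqrt\alpha\;b\,\eta\,\sigma^2(t)+\varepsilon,\qquad |H(t)-d^2/\alpha|\le\varepsilon,\tag{8}$$
*and $\sigma^2(t)\le(1+\sqrt{S/\alpha})^2+\varepsilon$. For smooth noise one also has, with $C=C(S,\alpha,L)$,*
$$|\sigma^2(t)-(d^2/\alpha+1-c)|\le C\sqrt\eta+\varepsilon .\tag{9}$$

For $b=0$, $f^*$ is the Euclidean projection of $x/u$ onto $\Delta$. This is the solution of [5], in whose notation $d=\sqrt{\alpha c}/(1+\eta\chi)$, and (5) is their transition point. The new parameter $b$ measures the memory of the initial valuations. Neither $b$ nor $c$ depends on $\eta$. Equation (9) shows that the approximation $\sigma_A$ of [5], evaluated with the present $c$, is exact in both regimes for slow learning with smooth noise.

At finite learning rate the maximization (6) gives way to a thermal average. For $r,q,\beta>0$, let $[\cdots]_*$ be the average over $v\in\mathbb R^S$ with density proportional to
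$$\exp\Big(-\beta h(v)-\frac{|v-w-rx|^2}{2q}\Big).\tag{10}$$
With $f=[\pi(v)]_*$, $c=\mathbb E|f|^2$ and $V=1-\mathbb E[|\pi(v)|^2]_*$, the equations are now
$$\mathbb E\,x\cdot f=\sqrt{\alpha c},\qquad \beta q=r\sqrt{\alpha/c},\tag{11}$$
$$\eta V(\beta+1/T)=2 .\tag{12}$$

**Theorem 2.** *Consider the on-line game with logit choice and any $P_0$ of finite variance. Let $\alpha<\alpha_c$ and*
$$0<\eta<\eta_0:=\frac{4T}{(\sqrt{S-1}+\sqrt\alpha)^2+2\alpha}.\tag{13}$$
*Then (11, 12) have exactly one solution $(r,q,\beta)\in(0,\infty)^3$. Let $\nu_\eta$ be the corresponding law of $(w,f)$, and put*
$$\sigma^2=\frac{V}{1-\eta V/(2T)}=\frac2{\eta\beta}.\tag{14}$$
*As $N\to\infty$, both $\limsup_{t\to\infty}\langle W^2(\nu_{f(t)},\nu_\eta)\rangle$ and $\limsup_{t\to\infty}|\sigma^2(t)-\sigma^2|$ tend to zero in probability.*

## 4. Stationary states: reduction to a convex problem

Let $A^\circ$ be the point of $X\Delta^N$ nearest to the origin. Below $\alpha_c$ many frequency vectors produce this bid, and we must find which one the dynamics selects. Define the concave function
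$$U(f)=\frac1N\sum_i\big(w_i\cdot f_i-\Omega(f_i)\big).$$
On $\Delta^N$ it satisfies $|U|\le B$, with $B$ independent of $N$. Let $f^\circ$ maximize $U$ on $\Delta^N$ subject to $Xf=A^\circ$. Write $\pi(t)$ for the choice probabilities of all agents, and $\bar\pi(t)=t^{-1}\sum_{k<t}\pi(k)$. Orthogonality of martingale increments gives $\langle|f(t)-\bar\pi(t)|^2\rangle\le N/t$.

The following lemma adapts the averaging argument for dual subgradient methods [10]. If the noise is not smooth we set $1/L=0$.

**Lemma 3.** *For every choice of strategies and every $t\ge1$,*
$$\langle|X\bar\pi(t)-A^\circ|^2\rangle\le\frac N{\theta t}\Big(\frac{8B}\eta+4\|X\|^2\Big),\tag{15}$$
$$\frac1{2LNt}\sum_{k<t}\langle|\pi(k)-f^\circ|^2\rangle\le\langle U(\bar\pi(t))\rangle-U(f^\circ)+\frac{\eta p}{2N}\sigma^2(t).\tag{16}$$

*Proof.* Put $e(t)=y(t)-\eta\theta tA^\circ$. The definition of $A^\circ$ gives $A^\circ\cdot(X\pi-A^\circ)\ge0$. By (3), $\pi$ maximizes $NU(f)-y\cdot Xf$, which is strongly concave with modulus $1/L$. Hence
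$$e\cdot(X\pi-A^\circ)\le y\cdot(X\pi-A^\circ)\le N\big(U(\pi)-U(f^\circ)\big)-\frac{|\pi-f^\circ|^2}{2L}.$$
The increment of $e$ has conditional mean $\eta\theta(X\pi-A^\circ)$. Its mean square is
$$\eta^2\big\langle\theta|Xs|^2-2\theta^2A^\circ\cdot X\pi+\theta^2|A^\circ|^2\big\rangle\le\eta^2\theta\langle|Xs|^2\rangle .$$
Summing the increments of $\langle|e|^2\rangle$ gives
$$\frac{\langle|e(t)|^2\rangle}{2\eta\theta t}\le\frac1t\sum_{k<t}\Big\langle N\big(U(\pi(k))-U(f^\circ)\big)-\frac{|\pi(k)-f^\circ|^2}{2L}\Big\rangle+\frac{\eta p}2\sigma^2(t).$$
The left side is nonnegative and $U$ is concave, which proves (16).

The same inequality gives $\langle|e(t)|^2\rangle\le\theta tN(4\eta B+\eta^2\|X\|^2)$. Now $e(t)-\eta\theta t(X\bar\pi(t)-A^\circ)$ is a martingale with mean square at most $\eta^2\theta tN\|X\|^2$, and (15) follows. ∎

## 5. Solution of the strategy frequency problem

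We prove Theorem 1 in three stages. The first concerns the effective agent, the second transfers the result to $N$ agents, and the third returns to the dynamics. The random matrix results (A1)–(A3) are stated in Appendix A.

### 5.1 The effective agent

On $\mathcal K$ define the convex functional $\mathcal D(g)=\sqrt\alpha\|g\|-\mathbb E\,x\cdot g$ and the concave functional $\mathcal U(g)=\mathbb E(w\cdot g-\Omega(g))$. Both are continuous, and $\mathcal K$ is convex and weakly compact in $L^2$. By (5), $\min\mathcal D<0$ exactly when $\alpha<\alpha_c$.

*A growth inequality.* For any $(b,c)$ and any $\Delta$-valued $g$,
$$\mathcal D(g)-b\,\mathcal U(g)\ge\mathcal D(f^*)-b\,\mathcal U(f^*)+\frac{\sqrt\alpha}{2S}\|g-f^*\|^2-\Big|u-\frac{\sqrt\alpha}{\|f^*\|}\Big|.\tag{17}$$
This holds for every square integrable joint law of $(w,x,g)$, including empirical ones.

To see it, let $\vartheta$ be the angle between $g$ and $f^*$ in $L^2$. Every point on the line through them has components summing to one, and so has norm at least $S^{-1/2}$. Computing the area of the triangle $(0,f^*,g)$ in two ways gives $\|f^*\|\|g\|\sin\vartheta\ge S^{-1/2}\|g-f^*\|$. Since $\|f^*\|,\|g\|\le1$,
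$$\|g\|-\|f^*\|-\frac{\mathbb E f^*\cdot(g-f^*)}{\|f^*\|}=\|g\|(1-\cos\vartheta)\ge\frac{\|g\|\sin^2\vartheta}2\ge\frac{\|g-f^*\|^2}{2S}.$$
The optimality condition of (6) gives
$$\mathbb E(x-uf^*)\cdot(g-f^*)+b\big(\mathcal U(g)-\mathcal U(f^*)\big)\le0.$$
These two inequalities and $|\mathbb Ef^*\cdot(g-f^*)|\le1$ yield (17).

*Existence.* For $\alpha\ge\alpha_c$, let $g$ minimize $\mathcal D$ and put $b=0$.

For $\alpha<\alpha_c$, let $g$ maximize $\mathcal U$ subject to $\mathcal D\le0$. The constraint is strictly feasible, so there is a multiplier $m\ge0$ such that $g$ maximizes $\mathcal U-m\mathcal D$ on $\mathcal K$ and $m\mathcal D(g)=0$. If $m=0$, the absence of ties forces $g=\nabla h(w)$. Then $\mathbb E\,x\cdot g=0$ and $\mathcal D(g)>0$, a contradiction. So we may put $b=1/m$.

In both cases $g$ minimizes $\mathcal D-b\,\mathcal U$. With $c=\|g\|^2$, the functionals $\sqrt\alpha\|\cdot\|$ and $\frac u2\|\cdot\|^2$ have the same derivative at $g$. Replacing one by the other therefore preserves optimality. So $g$ is given by (6), and (7) holds.

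*Uniqueness.* At a solution of (7) the last term of (17) vanishes.

- If $\alpha\ge\alpha_c$, every solution minimizes $\mathcal D$, because either $b=0$ or $d=0$. Inequality (17) for a solution with $b=0$ shows that this minimizer is unique.
- If $\alpha<\alpha_c$, then $b=0$ would give $d=\min\mathcal D<0$. So $b>0$ and $d=0$, and by (17) $f^*$ is the unique maximizer of $\mathcal U$ on $\{\mathcal D\le0\}$.

Thus $f^*$ and $c$ are unique. Suppose that $b<b'$ give the same $f^*$. Fix a $w$ where $h$ is differentiable and the two versions of (6) agree for all $x$. For $g$ in the relative interior of $\Delta$, the set $E=\{x-ug:f^*(w,x)=g\}$ equals $b'(\partial\Omega(g)-w)$, so it is closed and nonempty. If $b=0$ it contains $0$. If $b>0$ then $E=(b/b')E$, and again $0\in E$. Hence every such $g$ lies in $\partial h(w)$, which contradicts differentiability.

### 5.2 The $N$-agent problem

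Let $(b,c)$ solve (7), and put $U^*=\mathcal U(f^*)$. We first show that, uniformly over $f\in\Delta^N$,
$$\frac{|Xf|}{\sqrt N}-bU(f)\ge d-bU^*+\frac{\sqrt\alpha}{2S}W^2(\nu_f,\nu)-o(1),\tag{18}$$
where $o(1)$ tends to zero in probability. This use of Gaussian comparison to control an empirical law follows [11].

Let $x_1,\dots,x_N$ be independent standard Gaussian vectors, and put
$$\hat D(f)=\sqrt{\alpha/N}\,|f|-\frac1N\sum_ix_i\cdot f_i,\qquad \Phi(f)=bU(f)+\frac{\sqrt\alpha}{2S}W^2(\nu_f,\nu).$$
The empirical law of $(w_i,x_i)$ converges in $W$, in probability, to that of $(w,x)$. So the vector $\hat f_i=f^*(w_i,x_i)$ satisfies
$$|\hat f|^2/N\to c,\qquad \hat D(\hat f)\to d,\qquad U(\hat f)\to U^*,\qquad W(\nu_{\hat f},\nu)\to0.$$
Apply (17) to this empirical law, and use $W^2(\nu_f,\nu_{\hat f})\le|f-\hat f|^2/N$. This gives $\hat D\ge d-bU^*+\Phi-o(1)$ on $\Delta^N$.

The function $\Phi$ is nonrandom and bounded uniformly in $N$. So a bounded number of compact sets $\{j\varepsilon\le\Phi\le(j+1)\varepsilon\}$ cover $\Delta^N$. Applying (A2) to each of them, with $\varepsilon$ arbitrary, proves (18).

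Next we show that the bound is attained:
$$|A^\circ|/\sqrt N=d+o(1),\qquad bU(f^\circ)\ge bU^*-o(1).\tag{19}$$
If $b=0$, this follows from (18) and the convex case of (A2) on $\Delta^N$, since $\hat D(\hat f)\to d$.

Let $\alpha<\alpha_c$, so that $d=0$, and fix $\varepsilon>0$. Continuous functions are dense in $\mathcal K$, so one of them has $\mathcal D<0$. Mix a little of it into $f^*$, and then a still smaller amount of the centre of $\Delta$. This gives a continuous $g\in\mathcal K$ and a $\delta>0$ with
$$\mathcal D(g)<0,\qquad \mathcal U(g)>U^*-\varepsilon,\qquad g_a\ge(1-\lambda)/S+\delta.$$
Whp the vector $(g(w_i,x_i))_i$ has $\hat D\le0$ and lies in the convex set
$$K=\{f\in\Delta^N:\ f_{ia}\ge(1-\lambda)/S+\delta,\ U(f)\ge U^*-\varepsilon\}.$$
By (A2), some $f\in K$ has $|Xf|=o(\sqrt N)$.

We must correct $f$ to an exact zero of $X$. Let $P$ subtract from each $S$-vector its mean component. For $g\in\mathcal K$,
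$$\mathbb E\,x\cdot g=\mathbb E\,Px\cdot g\le\|(Px)_+\|\,\|g\|,$$
so $\alpha<\alpha_c\le(S-1)/2\le\lfloor S/2\rfloor$. Hence (A3) applies to the matrix $Y$ with the $N\lfloor S/2\rfloor$ columns $X_{i,2j-1}-X_{i,2j}$, and gives $\|Y^{\rm T}y\|_1\ge k_0\sqrt N|y|$ for all $y$.

By duality, every $A\in\mathbb R^p$ equals $Xe$ for some $e$ with $\sum_ae_{ia}=0$ and $\|e\|_\infty\le|A|/(k_0\sqrt N)$. Take $A=-Xf$. Then whp $f+e\in\Delta^N$, $X(f+e)=0$ and $U(f+e)=U(f)+o(1)$. This proves (19). Other choices of $A$ show, with $\rho=\delta k_0/2$, that for $\alpha<\alpha_c$
$$X\Delta^N\supset\{A:|A|\le\rho\sqrt N\}\quad\text{whp}.\tag{20}$$

### 5.3 Frequencies, predictability and volatility

In this subsection $o(1)$ also includes terms that vanish as $\theta t\to\infty$, uniformly in $N$. Insert $\bar\pi(t)$ into (18), average, and use (15), (16) and (19):
$$\frac{\sqrt\alpha}{2S}\langle W^2(\nu_{\bar\pi(t)},\nu)\rangle\le b\,\frac{\eta p}{2N}\sigma^2(t)+o(1).$$
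By (A1), $\sigma^2(t)\le\|X\|^2N/p=(1+\sqrt{S/\alpha})^2+o(1)$. Since $\langle|f(t)-\bar\pi(t)|^2\rangle\le N/t$, this gives the first part of (8). The second follows from (15) and (19).

For (9), note that (18) and (19) give $W(\nu_{f^\circ},\nu)\to0$. Hence $|f^\circ|^2/N\to c$ and $U(f^\circ)\to U^*$. Also $\langle U(\bar\pi(t))\rangle\le U^*+o(1)$. This follows from (15) and (18) if $b>0$, and from the last display if $b=0$. So (16) yields
$$\frac1{Nt}\sum_{k<t}\langle|\pi(k)-f^\circ|^2\rangle\le L\eta\|X\|^2+o(1).$$
By Hoeffding's inequality, $X_i^{\rm T}X_i=\alpha I+o(1)$ uniformly in $i$. As agents decide independently, the conditional mean of $|Xs|^2/p$ is therefore
$$|X\pi|^2/p+1-|\pi|^2/N+o(1).$$
Replacing $\pi$ by $f^\circ$ costs at most $C|\pi-f^\circ|/\sqrt N$ and gives $d^2/\alpha+1-c+o(1)$. This proves (9), and completes the proof of Theorem 1. ∎

## 6. Application to MGs without decision noise

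Take $T=0$, $\lambda=1$, $\alpha<\alpha_c$ and no initial ties. Then $\Omega=0$ on $\Delta$, and with $\Pi$ the Euclidean projection onto $\Delta$,
$$f^*=\Pi\big((x+bw)/u\big).\tag{21}$$
Multiplying all initial valuations by $\omega$ replaces $b$ by $b/\omega$ and leaves the law of $f^*$ unchanged. So at fixed learning rate (21) gives the frequency law with squared error $O(\eta/\omega)$, and is exact in the limit of strong bias. This limiting law has three simple properties.

- **An agent plays on average $1+\alpha$ strategies.** Let $\ell$ be the number of nonzero components of $f^*$, and $\phi_\ell$ its distribution. Almost everywhere the Jacobian of $\Pi$ is an orthogonal projection of rank $\ell-1$. Gaussian integration by parts gives $\mathbb E\,x\cdot f^*=\mathbb E(\ell-1)/u$. Since $\sqrt{\alpha c}=\alpha/u$, the condition $d=0$ reads
$$\sum_\ell(\ell-1)\phi_\ell=\alpha .\tag{22}$$
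At $\alpha=\alpha_c$ this is the counting rule of [8].

- **The frequency law determines the law of $Pw$ up to scale.** It determines $c$, and hence $u$. In the relative interior of $\Delta$ its density is that of $S^{-1}\mathbf 1+P(x+bw)/u$. The latter is a Gaussian convolution, so it is real analytic and is determined on the whole hyperplane. Dividing characteristic functions recovers the law of $bPw$. The stationary state thus remembers the full shape of the distribution of initial valuation differences.

- **For Gaussian initial valuations one equation remains.** If $w$ is centred and isotropic Gaussian, $f^*$ has the law of $\Pi(x/u')$ for some $u'>0$. This is the ergodic law of [5] with a different parameter. The left side of (22) increases strictly with $u'$, so (22) fixes $u'$. For $S=2$ one finds $\phi_1=1-\alpha$ and
$$c=1-\frac\alpha2+\frac{\alpha}{4k^2}-\frac{e^{-k^2}}{2k\sqrt\pi},\qquad{\rm erf}(k)=\alpha,\qquad k=u'/2 .$$

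Within the family $\Pi(x/u')$, equation (22) is the condition $\chi^{-1}=0$. The heuristic continuation therefore gives the correct frequency law for strongly biased Gaussian starts, provided $c$ is computed from that law and not from $\alpha/u'^2$. The deconvolution above shows that it fails whenever $Pw$ is not a centred isotropic Gaussian in the hyperplane.

## 7. Stationary state fluctuations: the on-line MG at finite learning rate

We now prove Theorem 2. Put $F(y)=\sum_ih(w_i-X_i^{\rm T}y)$. The mean bids are $a(y)=X\pi=-\nabla F$. By (3) and (20), whp $F(y)\ge\rho\sqrt N|y|-BN$ for all $y$, while $F(0)\le BN$. Convexity then gives
$$y\cdot\nabla F(y)\ge\rho\sqrt N|y|-2BN .\tag{23}$$

Along one coordinate $F$ is nearly quadratic, and the bid noise is nearly Gaussian. A round of the game therefore resembles a step of Adler's over-relaxed Gibbs sampler [12], even though the step is not small. We make this precise by coupling the game to an exact sampler.

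Let $\kappa=1/\log N$ and $\tilde F=F+\kappa|y|^2/2$. Write $[\cdots]$ for averages over the Gibbs measure $G\propto e^{-\beta\tilde F(y)}dy$. It is strongly log-concave. So $G$ and its one-coordinate conditionals satisfy the Poincaré inequality, and Gaussian concentration, with constant $1/(\beta\kappa)$ [13]. The following is proved in Appendices B and C.

**Proposition 4.** *For logit choice, $\alpha<\alpha_c$ and each $\beta>0$, equations (11) have exactly one solution $r,q>0$. The resulting $V$ is continuous in $\beta$, and bounded away from zero for $\beta\ge1$. For fixed $\beta$, whp $[|y|^2]\le CN$. In probability, $\nu_{[\pi]}$ converges in $W$ to the law of $(w,f)$, and $V_N:=1-[|\pi|^2]/N$ converges to $V$.*

The left side of (12) therefore diverges as $\beta\to\infty$. As $\beta\to0$ its upper limit is at most $\eta(1-1/S)/T<4/S\le2$, by (13). So (11, 12) have a solution. We fix one, and put $k=V/T$.

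### 7.1 One round of the game

Given $y$ and $\mu$, the bid has mean $a_\mu$ and variance
$$V_\mu(y)=\frac1N\sum_i(1-m_{i\mu}^2)=T\,\partial_\mu^2F,\qquad m_{i\mu}=\sum_a\pi_{ia}R^{ia}_\mu .$$
Its fluctuation is a sum of independent terms of size at most $2/\sqrt N$. By Lindeberg's theorem, with matching second moments, it can be coupled to a standard Gaussian $\xi$, independent of $\mu$ and of the past, so that
$$y_\mu\ \to\ y_\mu+\eta\Big(a_\mu(y)+\sqrt{V_\mu(y)}\,\xi\Big)+o(1).\tag{24}$$
The error is small in mean square, uniformly in $y$ and $\mu$.

We also need a bound on $Z=|y|^2/N$. A bid $A$ changes $Z$ by $(2\eta y_\mu A+\eta^2A^2)/N$, and $|A|\le\sqrt N$. Given $y$, this change has mean at most $(C-2\eta\rho\sqrt Z)/p$, by (23), and mean square at most $C(1+Z)/p$. Hence
$$p\,\langle Z(t+1)^2-Z(t)^2\rangle\le\langle C(1+Z)-4\eta\rho Z^{3/2}\rangle\le C'-\langle Z\rangle .$$
Summing shows that all time averages of $\langle|y|^2\rangle$ are at most $C'N$.

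### 7.2 One step of an exact sampler

Let $y\sim G$, and choose $\mu$ uniformly. Given the other coordinates, write $y_\mu=\Psi(g)$, where $g$ is standard Gaussian and $\Psi$ is increasing. Replace $y_\mu$ by
$$\Psi\big(\gamma g+\sqrt{1-\gamma^2}\,\xi\big),\qquad\gamma=1-\eta k .$$
By (12), $1-\gamma^2=\eta^2V\beta k>0$. This step preserves $G$ exactly. We claim that it also obeys (24), with an error that is small in mean square over $(y,\mu,\xi)$.

For $a\ne b$ the matrix $(R^{ia}_\mu R^{ib}_\mu)_{\mu i}$ consists of independent signs, so whp it has norm $O(\sqrt N)$. Expanding $m_{i\mu}^2$ then gives $\sum_\mu(V_\mu-1+|\pi|^2/N)^2\le C$ for all $y$. The function $|\pi|^2/N$ has gradient $O(N^{-1/2})$, so the Poincaré inequality yields
$$\frac1p\sum_\mu[(V_\mu-V_N)^2]=O\big(1/(\kappa N)\big).\tag{25}$$

Let $k_N=V_N/T$, let $\hat y$ be the conditional mean of $y_\mu$, and put $\mathcal E=\partial_\mu\tilde F-k_N(y_\mu-\hat y)$. Then $\mathcal E$ has conditional mean zero and $\partial_\mu\mathcal E=(V_\mu-V_N)/T+\kappa$. By (25) and the conditional Poincaré inequality, its mean square is $O(\kappa+1/(\kappa^2N))=o(1)$.

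The Gaussian transport and logarithmic Sobolev inequalities [13] bound the squared distance $W^2$ from a Gaussian of precision $\beta k_N$ by $(\beta k_N)^{-2}$ times the relative Fisher information. For the Gaussian centred at $\hat y$, that information is the conditional mean of $\beta^2\mathcal E^2$. The monotone coupling is optimal in one dimension, and $k_N\to k$. So in mean square
$$y_\mu=\hat y+\frac g{\sqrt{\beta k}}+o(1),\qquad a_\mu=\kappa y_\mu-\partial_\mu\tilde F=-\sqrt{k/\beta}\;g+o(1).\tag{26}$$

The first relation also holds for the new values of $y_\mu$ and $g$. The increment is therefore
$$\frac{(\gamma-1)g+\sqrt{1-\gamma^2}\,\xi}{\sqrt{\beta k}}+o(1)=\eta\big(a_\mu+\sqrt V\xi\big)+o(1).$$
By (25) we may replace $V$ by $V_\mu$, which proves the claim.

### 7.3 Comparison of the two processes

Run the game $y(t)$ and the stationary sampler $y'(t)$ with the same $\mu$ and $\xi$. Primes refer to the sampler. Put $\delta=y-y'$ and
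$$J=(\pi-\pi')\cdot(v-v')=-\delta\cdot(a-a')\ge0.$$
Since both processes obey (24),
$$\begin{aligned}p\,\langle|\delta(t+1)|^2-|\delta(t)|^2\rangle\le{}&\Big\langle-2\eta J+\eta^2|a-a'|^2+\eta^2\sum_\mu\Big(\sqrt{V_\mu}-\sqrt{V'_\mu}\Big)^2\Big\rangle\\&+o(1)\big(N+\langle|\delta(t)|^2\rangle\big),\end{aligned}\tag{27}$$
with $o(1)$ uniform in $t$.

Both positive terms are controlled by $J$. Since $\nabla h$ is a $1/(2T)$-Lipschitz gradient of a convex function, $|\pi-\pi'|^2\le J/(2T)$. Since also $P(\pi-\pi')=\pi-\pi'$,
$$|a-a'|^2\le\|XP\|^2J/(2T).$$

For the second term, move linearly from $v_i'$ to $v_i$ in unit time. Along the way $\dot m_{i\mu}=T^{-1}{\rm Cov}_{\pi_i}(R^{i}_\mu,\dot v_i)$, and ${\rm Var}_{\pi_i}R^i_\mu=1-m_{i\mu}^2$. By Cauchy–Schwarz, the squared speed of $(1-m_{i\mu}^2)^{1/2}$ is at most $T^{-2}{\rm Var}_{\pi_i}\dot v_i$. The time integral of this bound is $(\pi_i-\pi_i')\cdot(v_i-v_i')/T$. The triangle inequality in $\mathbb R^N$ now gives
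$$\Big(\sqrt{V_\mu}-\sqrt{V'_\mu}\Big)^2\le\frac J{NT}.$$

The first average on the right of (27) is thus at most
$$-\eta\Big(2-\frac{\eta}{2T}\big(\|XP\|^2+2p/N\big)\Big)\langle J\rangle .$$
By (A1) and (13), the factor in parentheses is whp bounded below by a positive constant. Time averages of $\langle|\delta|^2\rangle$ are $O(N)$, by section 7.1 and Proposition 4. Summing (27) therefore gives
$$\limsup_{t\to\infty}\frac1{Nt}\sum_{t'<t}\langle|\pi(t')-\pi'(t')|^2\rangle=o(1).\tag{28}$$

Each coordinate update of the sampler has a positive density, so the sampler is ergodic and the time average of $\pi'$ tends to $[\pi]$. With (28) and Proposition 4 this proves the statement on frequencies.

The conditional mean of $|Xs|^2/p$ is $p^{-1}\sum_\mu(a_\mu^2+V_\mu)$. As a function of $\pi$ it has Lipschitz constant $O(N^{-1/2})$. By (28), (25) and (26), its long-time average is $k/\beta+V+o(1)$. By (12), $k/\beta+V$ equals (14).

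This argument applies to every solution of (11, 12), and shows that $2/(\eta\beta)$ is the limiting volatility of one and the same game. So $\beta$ is unique, and by Proposition 4 so are $r$ and $q$. ∎

## 8. Discussion

In the ergodic regime the strategy frequencies are fixed by minimizing the predictability. Below $\alpha_c$ this minimum is degenerate, and at slow learning the game selects the minimizer with the largest value of $U$. For the effective agent the selection costs one extra order parameter. In the on-line game with logit choice and $\eta<\eta_0$, a finite learning rate acts as a temperature, as proposed in [8], and the resulting state is described by the single agent equations (11, 12).

Some cases remain open. For the batch game below $\alpha_c$ we have an error bound at finite learning rate, not an exact solution. That bound is uninformative for noiseless games with nearly unbiased starts. The threshold $\eta_0$ is what the coupling (27) requires. The simulations of [8] suggest that the Gibbs description holds beyond it, but we have not proved this. Finally, all our results concern fake histories.

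## Appendix A. Random matrix results

**(A1)** In probability, $\|X\|\to\sqrt S+\sqrt\alpha$ and $\|XP\|\to\sqrt{S-1}+\sqrt\alpha$, where $P$ acts on each agent's block. This is the convergence of the largest eigenvalue of a sample covariance matrix to the edge of its limiting spectrum [14], for the population covariances $I$ and $P$.

**(A2)** Let $K_N\subset\Delta^N$ be nonrandom compact sets, $\hat D$ as in section 5.2, and $\varepsilon>0$.

- If $\min_{K_N}\hat D\ge a$ whp, then $\min_{K_N}|Xf|/\sqrt N\ge a-\varepsilon$ whp.
- If the $K_N$ are convex, $a\ge0$ and $\min_{K_N}\hat D\le a$ whp, then $\min_{K_N}|Xf|/\sqrt N\le a+\varepsilon$ whp.

For a Gaussian matrix $R$, the min-max theorem [15, 16] states that
$$\mathbb P\Big(\min_K|Rf|<a\Big)\le2\,\mathbb P\Big(\min_K(|g||f|-x\cdot f)_+\le a\Big),$$
where $g\in\mathbb R^p$ is standard Gaussian. For convex $K$ it also holds with both inner inequalities reversed. Since $|g|^2/N\to\alpha$, this gives (A2) for Gaussian entries.

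Theorem 2.3 of [17], with square loss and no penalty, transfers it to signs. It states that expectations of functions of $\min_Kp^{-2}|Rf|^2$, bounded together with three derivatives, differ by $o(1)$ between the two ensembles, uniformly in $K\subset[-1,1]^{NS}$.

**(A3)** Let $\Gamma$ be an $n\times p$ matrix with independent entries from a fixed bounded, symmetric, nondegenerate law, with $n/p$ tending to a limit greater than one. Then for some $k_0>0$, whp $\|\Gamma y\|_1\ge k_0n|y|$ for all $y$ [18].

## Appendix B. Derivation of the effective single agent measure

We use the cavity method for log-concave measures [19, 20]. Fix $\beta$, and put
$$\zeta_i=v_i-w_i=-X_i^{\rm T}y,\qquad r_N^2=|[y]|^2/N,\qquad q_N=[|y-[y]|^2]/N .$$
In the single agent measure (10), $\zeta=v-w$ has the law $\mathcal N(rx,qI)$ reweighted by $e^{-\beta h(w+\zeta)}$. This description also makes sense for $r=0$ or $q=0$.

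*Bounds.* Integration by parts gives
$$[\nabla\tilde F]=0,\qquad\beta[y\cdot\nabla\tilde F]=p.\tag{B.1}$$
Together with (23) and ${\rm Var}\,|y|\le1/(\beta\kappa)$, this shows that whp
$$r_N^2+q_N\le1+\rho^{-2}(2B+\alpha/\beta)^2.\tag{B.2}$$

The marginal density $e^{-\psi}$ of $y_\mu$ has $\psi''\ge\beta\kappa$, by Prékopa's theorem, and $\psi'(0)=-\beta\big(X[\pi\,|\,y_\mu=0]\big)_\mu$. The conditional average does not involve row $\mu$ of $X$, so $\psi'(0)^4$ has disorder average at most $3\beta^4$. The mode lies within $|\psi'(0)|/(\beta\kappa)$ of zero, and the fourth moment about the mode is at most $3/(\beta\kappa)^2$. So $[y_\mu^4]$ has disorder average $O(\kappa^{-4})$, and
$$N^{-2}\sum_\mu[y_\mu^4]\to0\quad\text{in probability}.\tag{B.3}$$

*Removing two agents.* Take $i\ne j$, possibly depending on $N$, with $w_i$ and $w_j$ bounded. In this appendix primes refer to the system without these two agents. Their removal changes $y\cdot\nabla F$ by at most $2\|X\||y|$, so (B.2) and (B.3) also hold for $G'$.

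For independent samples $y^1,\dots,y^n$ from $G'$, the Poincaré inequality gives $y^k\cdot y^l/N=r_N'^2+q_N'\delta_{kl}+o(1)$. The blocks $X_i,X_j$ are independent of $G'$ and of these samples, and (B.3) is Lyapunov's condition. By the central limit theorem, conditionally on everything except $X_i$ and $X_j$, the vectors $\zeta_i(y^k),\zeta_j(y^k)$ are asymptotically distributed as
$$r_N'x_i+\sqrt{q_N'}\,\xi_i^k,\qquad r_N'x_j+\sqrt{q_N'}\,\xi_j^k,$$
with all $x$ and $\xi$ independent standard Gaussian vectors.

This holds for every $n$, and the laws of samples determine the law of a random measure. So along subsequences, and jointly with $(r'_N,q'_N)$, the $G'$-law of $(\zeta_i,\zeta_j)$ has the same limit in distribution as $\mathcal N(r_N'x_i,q_N'I)\otimes\mathcal N(r_N'x_j,q_N'I)$.

*Putting them back.* The density $dG/dG'$ is proportional to $e^{-\beta h(w_i+\zeta_i)-\beta h(w_j+\zeta_j)}$. As $h$ is 1-Lipschitz, this factor lies between constant multiples of $e^{\mp\beta(|\zeta_i|+|\zeta_j|)}$.

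For any fixed $n$, the average of $[e^{n(|\zeta_i|+|\zeta_j|)}]'$ over $X_i,X_j$ is at most $C[e^{C|y|^2/N}]'$. This is bounded in probability, by (B.2) and Gaussian concentration. Hence the reweighting passes to the limit, and $[(dG/dG')^2]'$ is bounded in probability. Applying Cauchy–Schwarz to the fluctuations of $y^1\cdot y^2/N$ and $|y|^2/N$ gives $r_N-r_N'\to0$ and $q_N-q_N'\to0$.

Thus, given $(r_N,q_N)$, the $G$-laws of $\zeta_i$ and $\zeta_j$ are asymptotically two single agent laws with independent vectors $x$.

*Self-averaging.* Take a bounded continuous function of $w_i$ and of the $G$-law of $\zeta_i$. Subtract its single agent value at $(r_N,q_N)$, averaged over $x$, and call the difference $Z_i$. By the previous step, the disorder average of $Z_iZ_j$ tends to zero, uniformly over $i\ne j$ with $w_i,w_j$ in a bounded set. The empirical laws of the $w_i$ are tight, so $N^{-1}\sum_iZ_i\to0$ in mean square.

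Population averages therefore agree asymptotically with single agent averages at $(r_N,q_N)$. By truncation this extends to $[\zeta_i]\cdot[\pi_i]$ and $[\zeta_i\cdot\pi_i]$, because $N^{-1}\sum_i[|\zeta_i|^2]\le\|X\|^2(r_N^2+q_N)$.

*Closing the equations.* The identities (B.1) imply
$$\frac1N\sum_i[\zeta_i]\cdot[\pi_i]=-\kappa r_N^2,\qquad\frac1N\sum_i[\zeta_i\cdot\pi_i]=\frac p{\beta N}-\kappa(r_N^2+q_N).$$
So every limit in distribution $(r,q)$ of $(r_N,q_N)$ almost surely satisfies
$$\mathbb E\,[\zeta]_*\cdot f=0,\qquad\mathbb E\,[\zeta\cdot\pi]_*=\alpha/\beta .\tag{B.4}$$
For $q=0$ the two left sides would coincide, so $q>0$. Integration by parts in $v$ and in $x$ gives
$$[\zeta]_*=rx-\beta qf,\qquad\mathbb E\,x\cdot f=\frac rq\,\mathbb E\big([\zeta\cdot\pi]_*-[\zeta]_*\cdot f\big).\tag{B.5}$$
The first equation of (B.4) now reads $r\,\mathbb E\,x\cdot f=\beta qc$, so $r>0$. The second then reads $\mathbb E\,x\cdot f=\alpha r/(\beta q)$. Together these are equivalent to (11).

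Hence (11) has a solution, and by Appendix C it has only one. So $(r_N,q_N)$ converges to it in probability, and the convergence statements of Proposition 4 follow.

The solution obeys the bound (B.2), and (B.4) is a closed condition on $(r,q,\beta)\in[0,\infty)^2\times(0,\infty)$. Uniqueness therefore implies continuity in $\beta$. Finally, (B.2) and Fatou's lemma bound $\mathbb E[|v|^2]_*$ uniformly for $\beta\ge1$. Since $1-|\pi(v)|^2$ is continuous and positive, $V$ is bounded away from zero there. ∎

## Appendix C. Uniqueness of the solution of (11)

Consider the densities proportional to $e^{-\beta h(v)-|v-v_0|^2/(2q)}$. The variance of a vector will mean the sum of the variances of its components. For polynomials $g$,
$${\rm Var}\,g\le q\,|[\nabla g]_*|^2+\frac q2\,{\rm Var}\,\nabla g .\tag{C.1}$$
This is a variant of an inequality in [21], with the same proof. Let $\mathcal L$ be the Langevin generator of the density, and let $\varphi$ be smooth with compact support. Bochner's identity and the Poincaré inequality give
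$$q[(\mathcal L\varphi)^2]_*\ge q[\|\nabla^2\varphi\|_{\rm HS}^2]_*+[|\nabla\varphi|^2]_*\ge|[\nabla\varphi]_*|^2+2\,{\rm Var}\,\nabla\varphi .$$
Since $[g\mathcal L\varphi]_*=-[\nabla g\cdot\nabla\varphi]_*$, Cauchy–Schwarz bounds $[g\mathcal L\varphi]_*^2$ by $[(\mathcal L\varphi)^2]_*$ times the right side of (C.1). The functions $\mathcal L\varphi$ are dense among the centred square integrable functions [21], and (C.1) follows.

Let $m$ and $\Sigma$ be the mean and covariance of $v$, and put $l=\frac12\log q$ and $Q=-{\rm tr}\,\Sigma/q$. We have $v_0=m+\beta qf$ with $f$ bounded, and $\partial m/\partial v_0=\Sigma/q>0$. So $(m,l)\in\mathbb R^{S+1}$ are global coordinates on our family of densities.

Along a straight line in these coordinates, the derivative of the log density is, up to a constant,
$$g+\beta\dot f\cdot v,\qquad\text{where}\quad g=\big(\dot m\cdot v+\dot l\,|v-m|^2\big)/q .$$
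Its covariance with $v$ is $\dot m$. Its covariance with $|v-m|^2$ is the derivative of ${\rm tr}\,\Sigma$, namely $2\dot l\,{\rm tr}\,\Sigma-q\dot Q$. Taking its covariance with $g-\beta\dot f\cdot v$ therefore gives
$${\rm Var}\,g-{\rm Var}(\beta\dot f\cdot v)=\frac{|\dot m|^2+2\dot l^2\,{\rm tr}\,\Sigma}q-\dot l\dot Q-\beta\dot f\cdot\dot m .$$
The fraction is exactly the right side of (C.1), so $\beta\dot f\cdot\dot m+\dot l\dot Q\ge0$. Integrating between any two members of the family,
$$\beta(f-f')\cdot(m-m')+(Q-Q')(l-l')\ge0.\tag{C.2}$$

Now let $(r,q)$ and $(r',q')$ both solve (11), and apply (C.2) at the same $(w,x)$. Integration by parts gives $Q=\beta([\zeta\cdot\pi]_*-[\zeta]_*\cdot f)-S$. By (B.4), $\mathbb EQ=\mathbb EQ'=\alpha-S$, so the second term of (C.2) averages to zero. Using (11), (B.4) and (B.5) in the first term,
$$0\le\mathbb E(f-f')\cdot(m-m')=-\beta(q+q')\big(\sqrt{cc'}-\mathbb Ef\cdot f'\big).$$
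This forces equality in Cauchy–Schwarz. The components of both $f$ and $f'$ sum to one, so $f=f'$ and $c=c'$.

For logit choice, monotone convergence shows that $e^{rx_1/T}f_2(w,x)$ has a finite positive limit as $x_1\to\infty$. So $f$ determines $r$, and (11) then determines $q$. ∎
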